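# A Tight Lower Bound for Deterministic Near-Gradient Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A directional Newton method for $f(x)=0$ chooses a direction, and the length of the step is then prescribed. We show that near the gradient the choice of direction is worth at most a constant factor in the worst case. Consider smooth, strongly convex functions with minimum $0$ and large condition number $\kappa$, in high dimension. Every deterministic method whose directions stay within a fixed angle $\theta<45^\circ$ of the gradient needs order $\kappa\log(1/\varepsilon)$ steps to reach relative accuracy $\varepsilon$, and the gradient direction attains this order. The lower bound allows unlimited memory, derivatives of all orders at the iterates, and arbitrary post-processing. No quadratic example can prove it: on quadratics, any fixed positive angle permits $O(\sqrt\kappa\log(\kappa/\varepsilon))$ steps.

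*Key words and phrases.* Directional Newton method, Polyak step, lower bounds, systems of equations

*Mathematics Subject Classification.* Primary 65H05, 65H10; Secondary 90C25, 90C60

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth. For the equation $f(x)=0$ we study the iterations

$$x^{k+1}:=x^k-\gamma_k\,\frac{f(x^k)}{\nabla f(x^k)\cdot d^k}\,d^k ,\qquad k=0,1,\dots \tag{1}$$

With $\gamma_k=1$ this is the **directional Newton method** of Levin and Ben-Israel [9]. If also $d^k=\nabla f(x^k)$, it is the **gradient method**, known in optimization as Polyak's step [13].

Levin and Ben-Israel prove quadratic convergence under a Kantorovich condition, when the angles between $d^k$ and $\nabla f(x^k)$ do not increase. See [2], [14] for later results of this kind. They point out that the condition may fail when a system of equations is replaced by its sum of squares, and they report very slow convergence for a Rosenbrock function [9, §5]. We ask how much a better choice of near-gradient directions can help once the condition is dropped.

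Let $\mathcal F(\mu,L)$ be the class of $C^\infty$ functions with $\mu I\preceq f''\preceq LI$ and $\min f=0$, where $0<\mu<L$, and let $\kappa:=L/\mu$. Each such function has a unique zero $x^*$. The gradient method satisfies

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{f(x^k)^2}{\|\nabla f(x^k)\|^2}\le\Big(1-\frac1{4\kappa}\Big)\|x^k-x^*\|^2 , \tag{2}$$

by convexity and the inequalities $\|\nabla f\|^2\le 2Lf$ and $f(x)\ge\frac\mu2\|x-x^*\|^2$, see [6], [13]. It therefore needs $O(\kappa\log(1/\varepsilon))$ steps to reduce the error by the factor $\varepsilon$. For unrestricted first-order methods the optimal order is $\sqrt\kappa\log(1/\varepsilon)$, see [11], [12].

Fix $0\le\theta<90^\circ$ and $0<\gamma_-\le\gamma_+$. An **admissible method** consists of a starting point $x^0$ and a deterministic rule. From the values of $f$ and of all its derivatives at $x^0,\dots,x^k$, the rule produces

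- a direction $d^k$ with $\angle(d^k,\nabla f(x^k))\le\theta$ and a factor $\gamma_k\in[\gamma_-,\gamma_+]$, to be used in (1), and
- an arbitrary point $y^{k+1}$, its current estimate of the solution.

We put $y^0:=x^0$. The rule may depend on $n,\mu,L$ and on the number of steps. It evaluates $f$ only at the iterates.

Theorem 1 shows that, for large $\kappa$ and in high dimension, every admissible method needs order $\kappa\log(1/\varepsilon)$ steps, provided

$$\Big(1-\frac{\gamma_+}2\Big)^2+\Big(\frac{\gamma_+}2\Big)^2\tan^2\theta<\cos^2\theta . \tag{3}$$

For $\gamma_+=1$ this condition is $\theta<45^\circ$. For $\gamma_+=2$ it allows $\theta\le38^\circ$, and for $\theta=0$ it is $\gamma_+<4$. Corollaries 1–2 give the corresponding bounds for convex functions and for regular zeros, and §6 treats sums of squares.

The closest earlier result is that of He, Gao, Jiang, Udell and Zhang [7, Theorem 3.1], which follows the one-step analysis in [3]. They prove that the order in (2) is attained for $\theta=0$ and constant $\gamma_k\in(0,4)$, along a particular orbit of a quadratic in two variables. They also show that this orbit is unstable for $\gamma_k=1$. Examples of that kind cannot cover any positive angle, because quadratics can then be solved at an accelerated rate, see Theorem 2. Lower bounds for other restricted classes of methods appear in [4], [8], [10].

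The prescribed step length is essential to Theorem 1. With free step lengths, the exact gradient direction already achieves $O(\kappa^{0.79}\log(1/\varepsilon))$ steps [1]. The accelerated method of [3] uses Polyak's quotient to set a momentum parameter, and is not of the form (1).

Our proof uses the resisting oracle of [11], local smoothing as in [4], [5], and convex interpolation [15]. The new ingredient is an oracle that uses the Newton step length to keep all iterates apart from each other. The answers of a hard nonsmooth problem at such points are also the answers of a smooth one.

**Notation:** The norm is Euclidean, $f''$ is the Hessian matrix, and $\angle(u,v)$ is the angle between $u$ and $v$. A **constant** is a positive number that depends only on $\theta,\gamma_-,\gamma_+$.

## 2 Geometry of a near-gradient step

At a point with function value $\varphi>0$ and gradient $g\ne0$, the admissible steps form the set

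$$H(\varphi,g):=\Big\{-\gamma\frac{\varphi}{\|g\|}\Big(\frac g{\|g\|}+r\Big):\ \gamma_-\le\gamma\le\gamma_+,\ r\perp g,\ \|r\|\le\tan\theta\Big\}.$$

Call $(\varphi,g)$ **$\eta$-close** to $(\bar\varphi,\bar g)$ if $|\varphi-\bar\varphi|\le\eta\bar\varphi$ and $\|g-\bar g\|\le\eta\|\bar g\|$.

Let $E$ be a finite orthonormal set, let $P$ be the orthogonal projector onto its span, and let

$$K:=\{x:\ e\cdot x\ge0\ \text{ for all } e\in E\}.$$

The point $\bar x$ of $K$ nearest to $x$ is obtained by replacing the negative coordinates $e\cdot x$ by $0$. Put $D(x):=\|x-\bar x\|$. This function is convex and $1$-Lipschitz, $D(x)=D(Px)$, and $D^2$ has gradient $2(x-\bar x)$.

The number $45^\circ$ arises as follows. A Newton step of length $a$ along $e\in E$ lets the method leave $K$ by $a\tan\theta$. While Newton steps for $D^2$ bring it back, it can undo about $a\tan^2\theta$ of its displacement along $e$. If $\tan\theta<1$, part of the displacement survives.

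**Lemma 1.** *Assume (3). There are constants $\alpha\in(\theta,90^\circ)$ and $\delta,\eta,\omega\in(0,1)$ with the following property. Let $e\in E$, let $h\in H(\varphi,g)$, and put*

$$\Phi_e(x):=(e\cdot x)\sin\alpha-D(x)\cos\alpha .$$

*(a) Let $a,\bar\varphi>0$, $e\cdot x=0$ and $D(x)\le\delta a$. If $(\varphi,g)$ is $\eta$-close to $(\bar\varphi,-(\bar\varphi/a)e)$, then*

$$\Phi_e(x+h)\ge\delta a,\qquad\|h\|\le5a .$$

*(b) Let $\Lambda>0$, $\Phi_e(x)>0$ and $D(x)>0$. If $(\varphi,g)$ is $\eta$-close to $(\Lambda^2D(x)^2,\,2\Lambda^2(x-\bar x))$, then*

$$\Phi_e(x+h)\ge\Phi_e(x),\qquad D(x+h)\le\omega D(x),\qquad\|h\|\le2D(x).$$

*Proof.* Let $\omega_0$ be the square root of the left side of (3). Choose $\alpha\in(\theta,90^\circ)$ with $\omega_0<\cos\alpha$, and put

$$\delta:=\tfrac13\min\{1,\ \gamma_-(\sin\alpha-\tan\theta\cos\alpha)\},\qquad \omega:=1-\frac{\gamma_-}{\gamma_+}(1-\cos\alpha).$$

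The vector $\frac{\gamma_+}2(1,\tan\theta)$ is at distance $\omega_0<1$ from $(1,0)$, so $\gamma_+/\cos\theta<4$.

If $(\varphi,g)$ is $\eta$-close to $(\bar\varphi,\bar g)$, then a plane rotation followed by a dilation maps $H(\bar\varphi,\bar g)$ onto $H(\varphi,g)$, preserving $\gamma$. This map tends to the identity as $\eta\to0$, uniformly in the data and in $n$. Hence we can choose $\eta$ so that each $h\in H(\varphi,g)$ has a companion $\bar h\in H(\bar\varphi,\bar g)$, with the same $\gamma$, such that

$$\|h-\bar h\|\le\min\{\delta/2,\ \cos\alpha-\omega_0\}\,\frac{\bar\varphi}{\|\bar g\|}. \tag{4}$$

(a) Here $\bar h=\gamma a(e+r)$ with $r\perp e$ and $\|r\|\le\tan\theta$. Since $\bar x+\gamma ae\in K$, we have $D(x+\bar h)\le\delta a+\gamma a\tan\theta$. Therefore $\Phi_e(x+\bar h)\ge2\delta a$. Also $\|\bar h\|\le4a$. Both claims follow from (4), because $\Phi_e$ is $2$-Lipschitz.

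(b) Write $D:=D(x)$ and $u:=(x-\bar x)/D$. First let $\gamma=\gamma_+$. Then

$$x+\bar h-\bar x=D\Big(\big(1-\tfrac{\gamma_+}2\big)u-\tfrac{\gamma_+}2r\Big),\qquad r\perp u,\quad \|r\|\le\tan\theta,$$

has norm at most $\omega_0D$. By (4), the vector $v:=x+h-\bar x$ satisfies $\|v\|\le D\cos\alpha$. This gives $D(x+h)\le D\cos\alpha$ and $\|h\|\le2D$.

From $\Phi_e(x)>0$ we get $e\cdot\bar x=e\cdot x>D\cos\alpha\ge|e\cdot v|$. So $\bar x+(e\cdot v)e\in K$, and $D(x+h)\le\|v-(e\cdot v)e\|$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\Phi_e(x+h)&\ge(e\cdot x)\sin\alpha-|e\cdot v|\sin\alpha-\|v-(e\cdot v)e\|\cos\alpha\\&\ge(e\cdot x)\sin\alpha-\|v\|\ \ge\ \Phi_e(x).\end{aligned}$$

A general step is $\gamma/\gamma_+$ times a step with factor $\gamma_+$. The claims for it follow from the concavity of $\Phi_e$ and the convexity of $D$. □

## 3 Hiding the solution, and interpolation

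We first construct a function that reveals its zero one coordinate at a time, if its gradient is reported with a small error.

Let $T\ge8$, $0<\nu<1/T$ and $q:=\sqrt{1-T\nu}$. Let $w_0,\dots,w_{N+1}$ be orthonormal vectors orthogonal to $E$. Put $c_j:=q^j\sqrt{1-q^2}$ for $j\le N$, put $c_{N+1}:=q^{N+1}$, and define

$$z_k:=\sum_{j\ge k}c_jw_j,\qquad x^*:=z_0,\qquad \xi_k:=\nu\Big(z_k-\frac{q^{2k}}{c_k}w_k\Big)\quad(0\le k\le N).$$

Then $\|z_k\|=q^k$ and $\xi_k\perp z_k$. The vector $\xi_k$ lies in the span of $w_k,\dots,w_{N+1}$. The projections of $x^*$ and of $\xi_j$, $j<k$, onto this span are multiples of $z_k$. Hence $x^*,\xi_0,\dots,\xi_N$ are mutually orthogonal. Moreover

$$\|\xi_k\|^2=\frac{\nu^2q^{2k+2}}{1-q^2}\le\frac{\nu q^{2k}}T . \tag{5}$$

Let $\Xi$ be the convex hull of $0,\xi_0,\dots,\xi_N$, and define

$$S(x):=\max_{p\in\Xi}\big(p\cdot x-\tfrac12\|p\|^2\big),\qquad \|v\|_Q^2:=\tfrac\nu2\|v\|^2+\tfrac12\|Pv\|^2,$$

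$$B(x):=S(x)+\|x-x^*\|_Q^2,\qquad\beta(x):=\sqrt{B(x)} .$$

Note that $S\ge 0$, $B(x^*)=0$ and $B(0)=\nu/2$.

**Lemma 2.** *The function $\beta$ is $2$-Lipschitz. Let $0\le k\le N$, and let $x\perp w_j$ for all $j\ge k$. Then $B(x)\ge\nu q^{2k}/2$, and there is a vector $b$ such that:*

*(a) $B(x)$ and $b$ can be computed from $x$, $Px$ and $w_0,\dots,w_k$.*

*(b) $\|b\|\le3\beta(x)$.*

*(c) For all $y$,*

$$B(y)\ge B(x)+b\cdot(y-x)+\|y-x\|_Q^2-B(x)/T .$$

*Proof.* The maximizer $p=p(x)$ in the definition of $S$ is the projection of $x$ onto $\Xi$, and $\nabla S(x)=p$. Since $0\in\Xi$, we have $p\cdot x\ge\|p\|^2$, and so $S(x)\ge\frac12\|p\|^2$. Therefore, at every point,

$$\|\nabla B(x)\|\le\|p\|+\nu\|x-x^*\|+\|Px\|\le\sqrt6\,\beta(x), \tag{6}$$

which gives the Lipschitz bound.

Now let $x\perp w_j$ for $j\ge k$. Then

$$\|x-x^*\|^2=\|x-(x^*-z_k)\|^2+q^{2k}, \tag{7}$$

so $B(x)\ge\nu q^{2k}/2$. By (5), $\|\xi_k\|^2\le2B(x)/T$.

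The $\xi_j$ are orthogonal, and $x\perp\xi_j$ for $j\ge k$. Hence $p=\sum_{j<k}\lambda_j\xi_j$, with $\lambda_j\ge0$ and $\sum_{j<k}\lambda_j\le1$. Put

$$\lambda_k:=1-\sum_{j<k}\lambda_j,\qquad b:=\nabla B(x)+\lambda_k\xi_k .$$

(a) The weights $\lambda_j$ and the value $S(x)$ are determined by the numbers $x\cdot\xi_j$ and $\|\xi_j\|$, $j<k$. These numbers, and (7), involve only $x$ and $w_0,\dots,w_{k-1}$. Since the weights sum to $1$,

$$b=\sum_{j\le k}\lambda_j(\xi_j-\nu z_{k+1})+\nu\big(x-(x^*-z_{k+1})\big)+Px ,$$

and no $w_j$ with $j>k$ occurs here.

(b) By (6), $\|b\|\le(\sqrt6+\sqrt{2/T})\,\beta(x)\le3\beta(x)$.

(c) The point $p':=p+\lambda_k\xi_k$ lies in $\Xi$, and $\xi_k$ is orthogonal to $p$ and to $x$. Hence

$$S(y)\ge p'\cdot y-\tfrac12\|p'\|^2\ge S(x)+p'\cdot(y-x)-\tfrac12\|\xi_k\|^2 .$$

Adding the exact expansion of the quadratic $\|y-x^*\|_Q^2$ about $x$ proves (c). □

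The next lemma is a strict form of the interpolation theorem of [15]. We include the proof because we need the behavior of the interpolant near the data points.

**Lemma 3.** *Let $M\ge2\mu>0$, and let finitely many triples $(x^i,f_i,g_i)$ satisfy*

$$f_i-f_j-g_j\cdot(x^i-x^j)>\mu\|x^i-x^j\|^2+\frac{\|g_i-g_j\|^2}M\qquad(i\ne j). \tag{8}$$

*Then there is a $C^\infty$ function $f$ with $\mu I\preceq f''\preceq(M+\mu)I$ such that, near each $x^i$,*

$$f(x)=f_i+g_i\cdot(x-x^i)+\tfrac\mu2\|x-x^i\|^2 . \tag{9}$$

*Proof.* Put $\psi_i:=f_i-\frac\mu2\|x^i\|^2$ and $p_i:=g_i-\mu x^i$. By (8) and $M\ge2\mu$,

$$\psi_i-\psi_j-p_j\cdot(x^i-x^j)>\frac{\mu^2\|x^i-x^j\|^2+\|g_i-g_j\|^2}M\ge\frac{\|p_i-p_j\|^2}{2M}.$$

In terms of $\ell_j(u):=\psi_j+p_j\cdot(u-x^j)+\|p_j\|^2/(2M)$, this says that $\ell_i>\ell_j$ at the point $x^i-p_i/M$, for all $j\ne i$. The Moreau envelope

$$\psi(x):=\min_u\Big(\max_j\ell_j(u)+\tfrac M2\|x-u\|^2\Big)$$

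is convex and has an $M$-Lipschitz gradient. For $x$ near $x^i$ the minimizer is $u=x-p_i/M$, so $\psi(x)=\psi_i+p_i\cdot(x-x^i)$ there.

Convolution with a smooth, even probability density of sufficiently small support preserves these properties. Adding $\frac\mu2\|x\|^2$ gives $f$. □

## 4 The lower bound for near-gradient methods

**Theorem 1.** *Assume (3). There is a constant $C$ with the following property. Let $\kappa=L/\mu>C$, $N\ge1$ and $n\ge4N+3$. For every admissible method in $\mathbb R^n$ there is $f\in\mathcal F(\mu,L)$, with zero $x^*\ne x^0$, such that for $k=0,\dots,N$:*

*(a) $f(x^k)\ge(1-C/\kappa)^k\,f(x^0)$.*

*(b) Both $\|x^k-x^*\|^2$ and $\|y^k-x^*\|^2$ are at least $(1-C/\kappa)^k\,\|x^0-x^*\|^2$.*

**Note.** For $\kappa\ge2C$ and large $n$, it follows that reducing the error by the factor $\varepsilon$ takes at least $(\kappa/C)\ln(1/\varepsilon)$ steps in the worst case. By (2), the gradient method takes at most $\lceil8\kappa\ln(1/\varepsilon)\rceil$. The constant $C$ obtained below is very large, and we have not tried to reduce it.

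*Proof.*

**Part 1. Constants.** Take $\alpha,\delta,\eta,\omega$ from Lemma 1, and define, in this order,

$$\rho:=\frac\eta2,\qquad G:=\max\Big\{\frac3\eta,\frac{34}{1-\omega}\Big\},\qquad\sigma:=\frac\delta{3G},\qquad s_1:=\frac{\sigma^4}4,\qquad\Lambda:=\frac{4G}{s_1},$$

$$\sigma':=\frac{1-\omega}{2\Lambda},\qquad s_2:=\frac{(\sigma\sigma')^2}4,\qquad T:=\frac4{s_2},\qquad M:=\frac{512\Lambda^4}{\rho s_2},\qquad C:=\frac{16MT}\rho .$$

Then $\rho<\frac12$, $\sigma'\le\sigma<1$, $s_2\le s_1$, $\Lambda\ge G/\delta\ge2$ and $T\ge8$.

The admissible steps are unchanged by translating $x$ and by multiplying $f$ by a positive number. We may therefore assume $x^0=0$ and $L=2M$. Put $\nu:=8\mu/\rho$. Then $T\nu=C/\kappa<1$, so §3 applies, with $q^2=1-C/\kappa$.

Finally fix a number $\zeta$ with

$$0\le\zeta\le4\mu q^{2N}=\rho\nu q^{2N}/2 . \tag{10}$$

The theorem uses $\zeta=0$. A positive $\zeta$ is needed only in Corollary 2.

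**Part 2. The answers given to the method.** The vectors $w_j$ and the set $E$, initially empty, are chosen as the method runs. Each new vector is a unit vector orthogonal to all vectors chosen earlier and to all iterates and estimates produced so far. After step $N$ we choose $w_{N+1}$ in the same way. There are never more than $4N+2$ orthogonality conditions, so these choices are possible.

The symbols $P,K,D,B$ refer to the final choice. Vectors chosen after $x^k$ is produced are orthogonal to $x^k$. Hence $Px^k$, $\bar x^k$ and $D_k:=D(x^k)$ are known at that time.

Given $x^k$ and $y^k$, with $0\le k\le N$, choose $w_k$. Lemma 2 then gives $\beta_k:=\beta(x^k)>0$ and a vector $b_k$. There are two cases.

- If $\Lambda^2D_k^2\le(1-\rho)\beta_k^2$, call $k$ **free**. Add a new vector $e_k$ to $E$, and put
$$f_k:=\beta_k^2,\qquad g_k:=b_k-G\beta_ke_k . \tag{11a}$$
- Otherwise call $k$ **blocked**, and put
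$$f_k:=\rho\beta_k^2+\Lambda^2D_k^2,\qquad g_k:=\rho b_k+2\Lambda^2(x^k-\bar x^k). \tag{11b}$$

In both cases

$$f_k=\max\{\beta_k^2,\ \rho\beta_k^2+\Lambda^2D_k^2\}. \tag{12}$$

The method is told that at $x^k$ the value is $f_k-\zeta$, the gradient is $g_k$, the Hessian is $\mu I$, and all higher derivatives vanish.

These answers have the form required by Lemma 1. Indeed, $\zeta\le\rho\beta_k^2$ and $\|b_k\|\le3\beta_k$, by (10) and Lemma 2.

If $k$ is free, it follows that $(f_k-\zeta,g_k)$ is $\eta$-close to $(\beta_k^2,-G\beta_ke_k)$. With $a:=\beta_k/G$ we also have $D_k\le\beta_k/\Lambda\le\delta a$.

If $k$ is blocked, then

$$\beta_k^2<2\Lambda^2D_k^2 . \tag{13}$$

Hence $|\rho\beta_k^2-\zeta|\le\eta\Lambda^2D_k^2$ and $\rho\|b_k\|\le5\rho\Lambda D_k\le2\eta\Lambda^2D_k$. So $(f_k-\zeta,g_k)$ is $\eta$-close to $(\Lambda^2D_k^2,\,2\Lambda^2(x^k-\bar x^k))$.

In particular $f_k-\zeta>0$ and $g_k\ne0$ in both cases, and the next step is defined.

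**Part 3. Proof that the iterates are separated.** Adjoin an index $*$ for the point $x^*$, with $f_*=\beta_*=D_*=0$ and $g_*=0$. Write $\beta_{jk}:=\max\{\beta_j,\beta_k\}$. We prove

$$\|x^k-x^j\|_Q^2\ge s_1\beta_{jk}^2\qquad\text{if $j$ is free and } j<k\le N, \tag{14a}$$

$$\|x^k-x^j\|_Q^2\ge s_2\beta_{jk}^2\qquad\text{for all } j\ne k\text{ in }\{0,\dots,N,*\}. \tag{14b}$$

The index $0$ is free, since $D_0=0$. Let $1\le k\le N$, let $m$ be the last free index smaller than $k$, and put $a:=\beta_m/G$. Apply Lemma 1(a) to step $m$, and then Lemma 1(b) to the steps $m+1,\dots,k-1$, always with $e=e_m$. This gives

$$\Phi_{e_m}(x^k)\ge\delta a,\qquad D_{m+1}\le6a,\qquad D_{i+1}\le\omega D_i\quad(m<i<k), \tag{15}$$

and

$$\|x^k-x^m\|\le5a+\frac{12a}{1-\omega}\le\frac{\beta_m}2 .$$

Since $\beta$ is $2$-Lipschitz, $\beta_k\le2\beta_m$. By (15), $e_m\cdot x^k\ge\delta a\ge\delta\beta_k/(2G)$. The vector $e_m$ is orthogonal to $x^0,\dots,x^m$ and to $x^*$. Therefore

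$$\|x^k-x^j\|_Q\ge\sigma\beta_k\qquad(j\le m\ \text{ or }\ j=*). \tag{16}$$

Since also $\|x^0-x^*\|_Q=\beta_0$, we have

$$\sigma\beta_i\le\|x^i-x^*\|_Q\le\beta_i\qquad(0\le i\le N). \tag{17}$$

This proves (14b) when one of the indices is $*$.

Let $j\le m$. By (17) and (16),

$$\sigma\beta_j\le\|x^j-x^k\|_Q+\beta_k\le\frac2\sigma\|x^j-x^k\|_Q .$$

Together with (16) this gives $\|x^k-x^j\|_Q\ge\frac12\sigma^2\beta_{jk}$. This proves (14a), and (14b) for $j\le m$.

Let $m<j<k$. Then $j$ is blocked, and $D_k\le\omega D_j$ by (15). Using (13),

$$\|x^k-x^j\|_Q\ge\frac{\|P(x^k-x^j)\|}{\sqrt2}\ge\frac{(1-\omega)D_j}{\sqrt2}\ge\sigma'\beta_j .$$

By (17), $\sigma\beta_k\le\|x^k-x^j\|_Q+\beta_j\le(2/\sigma')\|x^k-x^j\|_Q$. Hence $\|x^k-x^j\|_Q\ge\frac12\sigma\sigma'\beta_{jk}$, which completes the proof of (14b).

**Part 4. Proof that, for all $j\ne k$ in $\{0,\dots,N,*\}$,**

$$\Delta_{kj}:=f_k-f_j-g_j\cdot(x^k-x^j)\ \ge\ \frac\rho2\,\|x^k-x^j\|_Q^2 . \tag{18}$$

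Write $Q_{jk}:=\|x^k-x^j\|_Q^2$. If $j=*$, then $\Delta_{kj}=f_k\ge\beta_k^2\ge Q_{jk}$.

If $j\ne*$, then $\beta_j^2/T\le Q_{jk}/4$ by (14b), and Lemma 2(c) gives

$$\beta_k^2-\beta_j^2-b_j\cdot(x^k-x^j)\ge\tfrac34Q_{jk}. \tag{19}$$

Note that (12) also holds for $k=*$. If $j$ is blocked, then (11b), (12), (19) and the convexity of $D^2$ give $\Delta_{kj}\ge\frac34\rho\,Q_{jk}$.

Let $j$ be free, and put $r:=f_k-\beta_k^2\ge0$. By (11a), (19) and $e_j\cdot x^j=0$,

$$\Delta_{kj}\ge r+\tfrac34Q_{jk}+G\beta_j\,(e_j\cdot x^k).$$

The last term vanishes if $k<j$ or $k=*$. If $k>j$, then $e_j\cdot x^k\ge-D_k$, and $\Lambda D_k\le\sqrt{f_k}\le\beta_k+\sqrt r$ by (12). Hence

$$\begin{aligned}G\beta_jD_k&\le\frac G\Lambda\,\beta_j(\beta_k+\sqrt r)\ \le\ r+\Big(\frac G\Lambda+\frac{G^2}{4\Lambda^2}\Big)\beta_{jk}^2\\&\le r+\tfrac12s_1\beta_{jk}^2\ \le\ r+\tfrac12Q_{jk},\qquad\text{by (14a)}.\end{aligned}$$

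So $\Delta_{kj}\ge\frac14Q_{jk}$, proving (18).

**Part 5. Proof of claims (a) and (b).** By (18) and (14b),

$$\Delta_{kj}\ge\frac{\rho\nu}8\|x^k-x^j\|^2+\frac{\rho s_2}4\beta_{jk}^2=\mu\|x^k-x^j\|^2+\frac{\rho s_2}4\beta_{jk}^2 .$$

Since $D_k\le\|Px^k\|\le\sqrt2\,\beta_k$, both (11a) and (11b) give $\|g_k\|\le4\Lambda^2\beta_k$. Therefore

$$\frac{\|g_k-g_j\|^2}M\le\frac{64\Lambda^4}M\beta_{jk}^2=\frac{\rho s_2}8\beta_{jk}^2 .$$

As $\beta_{jk}>0$ for $j\ne k$, condition (8) holds. Also $2\mu\le M$.

Let $f$ be the function of Lemma 3. It satisfies $\mu I\preceq f''\preceq LI$, $f(x^*)=0$ and $\nabla f(x^*)=0$, so $f\in\mathcal F(\mu,L)$. By (9), the answers of Part 2 are the value and the derivatives of $f-\zeta$ at $x^0,\dots,x^N$. The method is deterministic, so on $f-\zeta$ it produces exactly the points $x^k,y^k$ above.

Take $\zeta=0$. Then $f(x^k)\ge\beta_k^2\ge\nu q^{2k}/2=q^{2k}f(x^0)$, which is (a). Both $x^k$ and $y^k$ are orthogonal to $w_k,\dots,w_{N+1}$, so their distance from $x^*$ is at least $\|z_k\|=q^k$. Since $\|x^0-x^*\|=1$, this is (b). □

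Without strong convexity, unrestricted first-order methods reduce $f$ at the rate $1/N^2$, see [12]. The best iterate of the gradient method achieves $1/N$, see [6]. No admissible method improves on the latter order.

**Corollary 1.** *Assume (3), and let $L>0$, $N\ge1$ and $n\ge4N+3$. For every admissible method in $\mathbb R^n$ there is a convex $C^\infty$ function $f\ge0$, with $f''\preceq LI$ and a unique zero $x^*\ne x^0$, such that*

$$\min\{f(x^k),f(y^k)\}\ge\frac{L\,\|x^0-x^*\|^2}{6C(N+1)},\qquad k=0,\dots,N .$$

*Proof.* Apply Theorem 1(b) with $\kappa=C(N+1)$. Use $f(x)\ge\frac\mu2\|x-x^*\|^2$ and $(1-\frac1{N+1})^N\ge\frac13$. □

The zero in Theorem 1 is singular. The same slow phase occurs for equations whose zeros are all regular.

**Corollary 2.** *Let the assumptions of Theorem 1 hold. For every admissible method there is a $C^\infty$ function $\tilde f$ with $\mu I\preceq\tilde f''\preceq LI$ and $\min\tilde f<0<\tilde f(x^0)$, whose zero set $Z$ satisfies*

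$$\min\{\operatorname{dist}(x^k,Z),\ \operatorname{dist}(y^k,Z)\}\ge\tfrac12(1-C/\kappa)^{k/2}\operatorname{dist}(x^0,Z),\qquad k=0,\dots,N .$$

*The gradient of $\tilde f$ does not vanish on $Z$.*

*Proof.* In the proof of Theorem 1 take $\zeta:=\mu q^{2N}/8$ and $\tilde f:=f-\zeta$. By strong convexity, $Z$ lies within distance $\sqrt{2\zeta/\mu}=q^N/2$ of $x^*$. The points $x^k,y^k$ are at distance at least $q^k$ from $x^*$. The segment from $x^0$ to $x^*$ meets $Z$, so $\operatorname{dist}(x^0,Z)\le1$. The only stationary point is $x^*\notin Z$. □

## 5 Near-gradient directions for quadratic functions

For quadratics, any fixed positive angle is enough for acceleration. Nonquadratic functions are therefore necessary in Theorem 1 for Newton steps with $\theta>0$.

**Theorem 2.** *Let $0<\theta\le30^\circ$ and $0<\varepsilon<1$. There is an admissible method with $\gamma_k=1$, using only values and gradients, with the following property. For every quadratic $f\in\mathcal F(\mu,L)$ it reaches $\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$ for some $k\le m+m'$, where*

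$$m:=\Big\lceil\frac{\sqrt\kappa}2\ln\frac{4\sqrt\kappa}\varepsilon\Big\rceil,\qquad m':=\Big\lceil\frac{2\sqrt{3\kappa}}{\sin\theta}\ln\frac1\varepsilon\Big\rceil .$$

*Proof.* Let $A:=f''$ and $R:=\|x^0-x^*\|$. We may assume that no iterate equals $x^*$.

**Part 1. Locating the zero.** Take $m$ steps of the gradient method. By (2), $\|x^m-x^*\|\le R$. The gradients satisfy $g_{j+1}=(I-t_jA)g_j$ with $t_j>0$. Hence the affine hull of $x^0,\dots,x^m$ is

$$x^0+\operatorname{span}\{g_0,Ag_0,\dots,A^{m-1}g_0\}.$$

Since $\nabla f$ is affine, the data determine $\nabla f$ and $f$ on this set. The method can therefore compute the minimizer $v$ of $f$ on it, which is the $m$-th conjugate gradient iterate. In the norm defined by $A$, the error of that iterate is at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^m$ times the initial error [16, Lecture 38]. Thus

$$\|v-x^*\|\le2\sqrt\kappa\,\exp(-2m/\sqrt\kappa)\,R\le\varepsilon R/2 .$$

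**Part 2. Steering toward it.** At each later iterate $x$ use

$$d:=u+z\sin\theta,\qquad u:=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad z:=\frac{x-v}{\|x-v\|},$$

with $z:=0$ if $x=v$. Then $\angle(d,u)\le\theta$. The step is $-td$, where $t=a/(u\cdot d)$ and $a:=f(x)/\|\nabla f(x)\|$.

Suppose $r:=\|x-x^*\|>\varepsilon R$. Then $\|v-x^*\|\le r/2$, so $z\cdot(x-x^*)\ge\frac{\sqrt3}2r$. Since $f$ is quadratic, $u\cdot(x-x^*)=2a$. As in (2), $a\ge r/(2\sqrt\kappa)$. Finally $t\ge2a/3$ and $t\|d\|^2\le a\|d\|/\cos\theta<4a$. Therefore

$$\begin{aligned}\|x-td-x^*\|^2&=r^2-t\big(4a-t\|d\|^2\big)-2t\sin\theta\ z\cdot(x-x^*)\\&\le r^2-\sqrt3\,t\,r\sin\theta\ \le\ \Big(1-\frac{\sin\theta}{\sqrt{3\kappa}}\Big)r^2 .\end{aligned}$$

At most $m'$ such steps are needed. □

## 6 Systems of equations

In [9, §5] a system $F(x)=0$ is solved by applying a directional Newton method to the single equation $\|F(x)\|^2=0$. The functions of Theorem 1 arise in this way, from square systems with a regular solution.

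**Corollary 3.** *The function $f$ constructed in Theorem 1 equals $\|F\|^2$ for a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ whose only zero is $x^*$ and whose Jacobian matrix at $x^*$ is $\sqrt{\mu/2}\,I$. Thus the bounds of Theorem 1 hold for admissible methods that see such a system only through its sum of squares.*

*Proof.* The matrix

$$A(x):=\int_0^1(1-t)\,f''\big(x^*+t(x-x^*)\big)\,dt$$

is positive definite and smooth in $x$, and so is its square root. By Taylor's formula, $f(x)=(x-x^*)\cdot A(x)(x-x^*)$. Take $F(x):=A(x)^{1/2}(x-x^*)$. By (9), $A(x^*)=\frac\mu2I$. □

The loss of speed observed in [9] can therefore occur even when the sum of squares is strongly convex. In the worst case, no admissible choice of directions within a fixed angle below $45^\circ$ removes it.

**Remark.** The function in Theorem 1 depends on the method and on $N$, so the theorem makes no claim about the asymptotic rate on a single function. It does not cover randomized rules, or angles of $45^\circ$ and more, such as those of the maximal modulus method in [9, §4]. The argument of Lemma 1 ends at $45^\circ$. We do not know whether larger angles permit acceleration on all of $\mathcal F(\mu,L)$.
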